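# A Betting Approach to Unconstrained Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the high-probability dynamic regret bound of Jacobsen, Baudry, Ito and Cesa-Bianchi (2026) for unconstrained bandit linear optimization. We attain the bound with a different learner, which averages constant-fraction bettors and plays one random coordinate of the result. Its true loss agrees with its estimated loss, so the iterate-dependent noise that drives the original analysis never appears. The proof uses only the inequalities of Markov, Jensen and Cauchy–Schwarz, and summation by parts. The resulting bound has explicit constants, holds for all comparator sequences at once, and needs no knowledge of the confidence level. It also gives the static and expected-regret guarantees of that paper, and removes their extra factor $\sqrt d$ for data-dependent comparators.

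## 1 Introduction

In *unconstrained bandit linear optimization* (uBLO), a learner faces an adversary for $T$ rounds. In round $t$ the adversary uses the past to fix a vector $\ell_t\in\mathbb R^d$ with $\|\ell_t\|\le G$. The learner then plays any $x_t\in\mathbb R^d$ and sees only the number $\langle\ell_t,x_t\rangle$. Its *dynamic regret* against comparators $u_1,\dots,u_T\in\mathbb R^d$ is
$$R_T(u_{1:T})=\sum_{t=1}^T\langle \ell_t,x_t-u_t\rangle .$$

Since the comparators are unbounded, a guarantee must scale with their size and movement. For a budget $\epsilon>0$, put
$$M=\max_t\|u_t\|,\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|,\qquad \mathcal V_T=\sum_{t=1}^T\|\ell_t\|^2\|u_t\|,$$
and let $\Psi_T=\Phi_T+P_T^\Phi$, where
$$\Phi_T=\|u_T\|\log\Big(1+\frac{\|u_T\|T}{\epsilon}\Big),\qquad P_T^\Phi=\sum_{t=2}^T\|u_t-u_{t-1}\|\log\Big(1+\frac{\|u_t-u_{t-1}\|T^3}{\epsilon}\Big).$$

The most general upper bound of Jacobsen et al. (2026), cited below as [JBIC], is their Theorem 4.4. Given $d,G,T,\epsilon$ and $\delta\in(0,1/4]$, it provides a learner such that, for each adapted comparator sequence, with probability at least $1-4\delta$,
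$$R_T(u_{1:T})\le\widetilde O\Bigg(\sqrt{d\Psi_T\,[d\mathcal V_T\wedge\Omega_T]}+G\sqrt{d\sum_{t}\|u_t\|^2\log\tfrac T\delta}+dG(\epsilon+M+\Psi_T)\log\tfrac T\delta\Bigg),\tag{1}$$
where $\Omega_T=MG^2(T+d\log\frac1\delta)$. Our purpose is to prove this guarantee from first principles.

**Notation.** Norms are Euclidean, $\mathbf e_i$ is the $i$th basis vector, and $\log_+x=\max\{\log x,0\}$. The $\sigma$-field $\mathcal F_{t-1}$ contains everything determined before the learner's draw in round $t$, including $\ell_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. We write $\mathbb E_\sigma$ for the uniform average over $\sigma\in\{\pm1\}^d$. An *interval* is a nonempty set of consecutive rounds. For an interval $I$ and a comparator sequence, set
$$L_I=\sum_{t\in I}\ell_t,\qquad V_I=\sum_{t\in I}\|\ell_t\|^2,\qquad D=\|u_T\|+P_T,\qquad \mathcal Q_T=\sum_{t=1}^T\|\ell_t\|^2\|u_t\|^2 .$$
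Note that $M\le D$. The symbol $O$ hides absolute constants only, and $\widetilde O$ also hides logarithms.

### 1.1 Related Works

Van der Hoeven et al. (2020) obtained comparator-adaptive bandit bounds by learning a scale and a direction separately. Rumi et al. (2026) obtained expected switching regret bounds by playing one of several such learners at random. On the Euclidean ball, Mayo (2026) proves a high-probability $\widetilde O(\sqrt{dT})$ bound on static regret.

The only proof of (1) that we know of is the one in [JBIC, Appendices D and E]. Their algorithm, PABLO, perturbs the iterates $w_t$ of a full-information learner. This leaves noise of order $(\sum_t\|w_t\|^2)^{1/2}$, which can be exponentially large. Building on Zhang and Cutkosky (2022), they cancel it with two Huber-type penalties and an implicit optimistic update. The argument also needs a scale-adaptive concentration theorem, a growth bound on the iterates, and a refinement of the mirror descent analysis of Jacobsen and Cutkosky (2022). We use none of these.

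Our ingredients have the following precedents.

- Converting wealth into regret is the basis of coin betting (McMahan and Orabona, 2014; Orabona and Pál, 2016). Mixtures of constant strategies go back to Cover (1991), and Koolen and van Erven (2015) mix over learning rates.
- Adding up learners is due to Cutkosky (2019). Assigning learners to intervals follows Hazan and Seshadhri (2009) and Daniely et al. (2015).
- Our sampling step is that of Rumi et al. (2026), applied to the coordinates of a single learner. Van der Hoeven et al. (2020) already exploit the fact that a scale learner observes its true loss.
- Cutting time according to the comparator's movement is a known route from interval bounds to dynamic regret (Cutkosky, 2020). Wang et al. (2026) study such conversions in general.
- Lemma 2.2 uses the method of mixtures (Robbins, 1970). Dimension-free bounds through $\cosh$ appear in Pinelis (1994), and through averaging over directions in Catoni and Giulini (2017).

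### 1.2 Contributions

**A short proof.** We prove one pathwise inequality, Theorem 2.4, which implies (1). Its whole proof is Appendix A, and it imports no regret bound or concentration theorem. The central step applies Cauchy–Schwarz to a bettor's wealth and its reciprocal. This handles the unknown direction and the estimation noise together.

**Stronger guarantees.** We replace $d\mathcal V_T\wedge\Omega_T$ in (1) by $\mathcal V_T$, and $\widetilde O$ by $O$. In expectation, we obtain the dimension factor $\sqrt d$ even for comparators chosen after the game. The expected bounds of [JBIC] have the factor $d$ in that case, and they ask whether this loss is necessary.

**Scope.** We prove the guarantees for a new learner in the same model, and do not reanalyze PABLO. The lower bound for the ball [JBIC, Theorem 5.2] is an independent result that we do not discuss.

## 2 Betting-based approach

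Let $n=\lceil\log_2(T+1)\rceil$ and $\mathcal E=\{2^{-k}/(dG):k=1,\dots,n\}$. Let $\mathcal J$ be the set of pairs $j=(I,\eta)$ with $I$ an interval and $\eta\in\mathcal E$. Its size $N$ is at most $T^3$.

We create one bettor for each $j=(I,\eta)$ and each $\sigma\in\{\pm1\}^d$. It starts with wealth $1$. In each round of $I$ it bets $\eta\sigma$ times its current wealth against the loss estimate $g_t$ defined below. After round $t$ it therefore holds
$$W_t^{j,\sigma}=\prod_{s\in I,\ s\le t}\big(1-\eta\langle g_s,\sigma\rangle\big).$$

> **Algorithm 1.** Input: $d,G,T,\epsilon$. For $t=1,\dots,T$:
>
> 1. Combine the bets: $\displaystyle w_t=\frac{dG\epsilon}{N}\sum_{j=(I,\eta):\ t\in I}\mathbb E_\sigma\big[\eta\sigma\,W_{t-1}^{j,\sigma}\big]$.
> 2. Draw $i_t$ uniformly from $\{1,\dots,d\}$. Set $a_t=d\,w_{t,i_t}$ if this is nonzero, and $a_t=\epsilon/T$ otherwise.
> 3. Play $x_t=a_t\mathbf e_{i_t}$, and divide the feedback by $a_t$ to find $\ell_{t,i_t}$.
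> 4. Set $g_t=d\,\ell_{t,i_t}\mathbf e_{i_t}$.

The average over $\sigma$ factorizes, so the algorithm runs in polynomial time. Appendix C gives a variant that uses $O(d\log^2(2T))$ operations per round and still satisfies (1).

**Properties.** Since $\langle g_t,\sigma\rangle=d\,\ell_{t,i_t}\sigma_{i_t}$, every $\sigma$ and every $\eta\in\mathcal E$ satisfy
$$|\eta\langle g_t,\sigma\rangle|\le\tfrac12,\qquad \mathbb E_t\langle g_t,\sigma\rangle=\langle\ell_t,\sigma\rangle,\qquad \mathbb E_t\big[\langle g_t,\sigma\rangle^2\big]=d\|\ell_t\|^2.\tag{2}$$
In particular, all wealths are positive. Define
$$W^j=\mathbb E_\sigma W_T^{j,\sigma},\qquad W=\frac1N\sum_{j\in\mathcal J}W^j,\qquad K=\log\big(4T^6(1+W)\big).$$

### 2.1 Pathwise Regret Analysis

The analysis has three steps. First, the learner really collects the wealth that the bettors make on the estimates.

**Proposition 2.1.** *On every outcome, $\sum_{t=1}^T\langle\ell_t,x_t\rangle\le dG\epsilon\,(2-W)$.*

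Second, the true losses cannot have a large sum on an interval unless the bettors become rich or are unlucky. The variable $Z_I$ below measures their bad luck on $I$.

**Lemma 2.2.** *There are nonnegative random variables $Z$ and $Z_I$, one for each interval, with the following properties.*

1. *$\mathbb Ee^Z\le e$, and $\sum_kZ_{I_k}\le Z$ for every family of disjoint intervals $I_k$.*
2. *For every interval $I$,*
$$\|L_I\|\le3\sqrt{2dV_I(K+Z_I)}+2dG(K+Z_I).$$

Third, a comparator can gain much only if some interval sums are large.

**Lemma 2.3.** *For any $\ell_{1:T}$ and $u_{1:T}$ there are disjoint intervals $I_k$ and numbers $0\le m_k\le\min_{t\in I_k}\|u_t\|$ such that*
$$\sum_km_k\le D\qquad\text{and}\qquad-\sum_{t=1}^T\langle\ell_t,u_t\rangle\le3\sum_km_k\|L_{I_k}\|.$$

Thus the learner's gain is linear in $W$, while the comparator's gain is at most logarithmic in $W$. Eliminating $W$ gives the regret bound. To state it, put
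$$F(x)=13\sqrt{dD\mathcal V_T\,x}+6dGD\,x,\qquad \Lambda=\log\Big(4T^6\Big(1+\frac{13D\sqrt T}{\epsilon}\Big)\Big).$$

**Theorem 2.4.** *Against any adversary, there is a random variable $Z\ge0$ with $\mathbb Ee^Z\le e$ such that Algorithm 1 satisfies, on every outcome and for every $u_{1:T}\in(\mathbb R^d)^T$,*
$$R_T(u_{1:T})\le3dG\epsilon+F(\Lambda)+13\sqrt{d\mathcal Q_TZ}+6dGMZ .$$

These four statements are proved in Appendix A. The next two sections express Theorem 2.4 in the notation of [JBIC], with the short derivations in Appendix B.

## 3 Expected regret bounds

**Theorem 3.1.** *Let $u_{1:T}$ be random, with arbitrary dependence on the entire game. Whenever the right-hand side is finite, Algorithm 1 satisfies*
$$\mathbb E\,R_T(u_{1:T})\le O\Big(\mathbb E\Big[\sqrt{d\Psi_T\mathcal V_T}+dG(\epsilon+\Psi_T)\Big]\Big).$$

**Comparison with existing work.** This gives the bound of [JBIC, Theorem 3.3], and extends its oblivious rate to all adversaries. Their version for oblivious comparators and adaptive losses follows from Jensen's inequality conditional on $\mathcal F_0$.

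For a static comparator $u$, run the algorithm with $\epsilon/d$ and put $\lambda=\log(1+d\|u\|T/\epsilon)$. Then
$$\mathbb E\,R_T(u)\le O\Big(G\epsilon+\mathbb E\Big[\|u\|\sqrt{dV_{[1,T]}\,\lambda}+dG\|u\|\lambda\Big]\Big).$$
This is the $\widetilde O$ bound proved for [JBIC, Theorem 3.1], again at the oblivious rate. Their displayed statement omits the last term, but their proof (their Appendix B) carries it as well.

## 4 High-probability Bounds

**Theorem 4.1.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies simultaneously for all $u_{1:T}\in(\mathbb R^d)^T$*
$$R_T(u_{1:T})\le O\Big(\sqrt{d\Psi_T\mathcal V_T}+\sqrt{d\mathcal Q_T\log\tfrac e\delta}+dG\big(\epsilon+\Psi_T+M\log\tfrac e\delta\big)\Big).$$

This implies (1) term by term. For the first term, $\mathcal V_T\le MG^2T\le\Omega_T$, so $\mathcal V_T\le d\mathcal V_T\wedge\Omega_T$. For the other two, $\mathcal Q_T\le G^2\sum_t\|u_t\|^2$, and $1\le\log(e/\delta)\le2\log(T/\delta)$ when $\delta\le1/3$.

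Taking $u_t\equiv u$ gives the static bound of [JBIC, Theorem 4.3]. The good event does not depend on the comparators, so their extension to non-adapted sequences (their Remark 4.2) is included. Against the origin no confidence level is needed: Proposition 2.1 gives $R_T(0)\le2dG\epsilon$ on every outcome.

## 5 Future Directions

The main term of our static bound multiplies $d$ by a logarithm of the comparator norm. The rate conjectured in [JBIC, Section 5] involves only the maximum of the two, and we do not know whether a mixture of constant bettors attains it. Proposition 2.1 also uses both linearity and the freedom to play $d\,w_{t,i}\mathbf e_i$. Convex losses or constrained action sets would need a substitute for it.

## Appendix A. Proof of Theorem 2.4

### A.1 The Learner's Gain

*Proof of Proposition 2.1.* If $w_{t,i_t}\ne0$, then
$$\langle\ell_t,x_t\rangle=d\,\ell_{t,i_t}w_{t,i_t}=\langle g_t,w_t\rangle .$$
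Otherwise $\langle g_t,w_t\rangle=0$ and $\langle\ell_t,x_t\rangle\le G\epsilon/T$. By the definition of $w_t$,
$$\langle g_t,w_t\rangle=\frac{dG\epsilon}N\sum_{j\in\mathcal J}\mathbb E_\sigma\big[W_{t-1}^{j,\sigma}-W_t^{j,\sigma}\big].$$
Summing over $t$ gives $\sum_t\langle\ell_t,x_t\rangle\le G\epsilon+dG\epsilon(1-W)\le dG\epsilon(2-W)$. ∎

### A.2 Interval Sums

*Proof of Lemma 2.2.* For $j=(I,\eta)$, define a normalized reciprocal wealth by
$$Y^j=\mathbb E_\sigma\prod_{t\in I}\xi_t^{\eta,\sigma},\qquad \xi_t^{\eta,\sigma}=\frac{\exp\big(-\eta\langle\ell_t,\sigma\rangle-2d\eta^2\|\ell_t\|^2\big)}{1-\eta\langle g_t,\sigma\rangle}.$$
Let $Z_I=\max_{\eta\in\mathcal E}\log_+(Y^{(I,\eta)}/N)$. Let $Z$ be the maximum of $\sum_kZ_{I_k}$ over all families of disjoint intervals.

**Part 1.** For $|x|\le\frac12$ we have $\frac1{1-x}\le1+x+2x^2$. By (2),
$$\mathbb E_t\frac1{1-\eta\langle g_t,\sigma\rangle}\le1+\eta\langle\ell_t,\sigma\rangle+2d\eta^2\|\ell_t\|^2 .$$
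Since $1+y\le e^y$, it follows that $\mathbb E_t\,\xi_t^{\eta,\sigma}\le1$.

Call a set $J\subseteq\mathcal J$ *disjoint* if distinct members have disjoint intervals. For such $J$, the product $\prod_{j\in J}Y^j$ expands into an average of products containing at most one factor $\xi_t$ from each round. By the tower rule, its mean is at most $1$.

By construction, $e^Z=\prod_{j\in J}(Y^j/N)$ for some disjoint $J$, possibly empty. Bounding this by the sum over all disjoint $J$ gives
$$\mathbb Ee^Z\le\sum_{J\subseteq\mathcal J}N^{-|J|}=(1+1/N)^N\le e .$$

**Part 2.** The function $y\mapsto\cosh\sqrt y$ is convex on $[0,\infty)$, because its power series has nonnegative coefficients. Also $\mathbb E_\sigma\langle v,\sigma\rangle^2=\|v\|^2$. Symmetry and Jensen's inequality therefore give, for every $v\in\mathbb R^d$,
$$\mathbb E_\sigma e^{\langle v,\sigma\rangle}=\mathbb E_\sigma\cosh\langle v,\sigma\rangle\ge\cosh\|v\|\ge\tfrac12e^{\|v\|}.$$

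The estimates $g_t$ cancel in the product
$$W_T^{j,\sigma}\prod_{t\in I}\xi_t^{\eta,\sigma}=\exp\big(-\eta\langle L_I,\sigma\rangle-2d\eta^2V_I\big).$$
Hence, by Cauchy–Schwarz over $\sigma$,
$$\sqrt{W^jY^j}\ \ge\ \mathbb E_\sigma\exp\Big(-\frac\eta2\langle L_I,\sigma\rangle-d\eta^2V_I\Big)\ \ge\ \frac12\exp\Big(\frac\eta2\|L_I\|-d\eta^2V_I\Big).$$

Put $B=K+Z_I\ge1$. Since $W^j\le NW$, $Y^j\le Ne^{Z_I}$ and $N\le T^3$, we have $4W^jY^j\le e^B$. Taking logarithms above,
$$\|L_I\|\le2d\eta V_I+B/\eta\qquad\text{for every }\eta\in\mathcal E .$$

If $V_I=0$, then $L_I=0$ and we are done. Otherwise let $\eta_*=\sqrt{B/(2dV_I)}$, which satisfies $\eta_*\ge1/(G\sqrt{2dT})\ge\min\mathcal E$. Take the largest $\eta\in\mathcal E$ with $\eta\le\eta_*$. Either $\eta>\eta_*/2$ or $\eta=1/(2dG)$, so $1/\eta\le2/\eta_*+2dG$. This yields $\|L_I\|\le3\sqrt{2dV_IB}+2dGB$. ∎

### A.3 The Comparator's Gain

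*Proof of Lemma 2.3.* Put $u_{T+1}=0$ and $\Delta_t=\|u_{t+1}-u_t\|$, so that $\sum_{t=1}^T\Delta_t=D$. We cut the rounds into blocks from left to right.

A block that starts at $a$ gets the weight $m=\|u_a\|/2$. It ends at the first $b\ge a$ with $\Delta_a+\dots+\Delta_b\ge m$. Such a $b\le T$ exists, because $\Delta_a+\dots+\Delta_T\ge\|u_a\|$. By this stopping rule, the weights sum to at most $D$.

Within the block we have $\sum_{s=a}^{b-1}\Delta_s\le m$, so $\|u_t\|\ge m$ for all $t\in[a,b]$. Let $I$ maximize $\|L_I\|$ among the intervals $[s,b]$ with $a\le s\le b$. Summation by parts gives
$$-\sum_{t=a}^b\langle\ell_t,u_t\rangle=-\langle L_{[a,b]},u_a\rangle-\sum_{s=a}^{b-1}\langle L_{[s+1,b]},u_{s+1}-u_s\rangle\le(2m+m)\|L_I\|.$$
Take one pair $(I,m)$ from each block and add these inequalities. ∎

### A.4 Combining the Bounds

*Proof of Theorem 2.4.* Fix an outcome and a comparator sequence, and take $I_k,m_k$ from Lemma 2.3. Then
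$$\sum_km_k\le D,\qquad m_k\le M,\qquad\sum_km_kV_{I_k}\le\mathcal V_T,\qquad\sum_km_k^2V_{I_k}\le\mathcal Q_T,\qquad\sum_kZ_{I_k}\le Z .$$
Using Cauchy–Schwarz for the first two sums below, we get
$$\sum_km_k\sqrt{V_{I_k}}\le\sqrt{D\mathcal V_T},\qquad\sum_km_k\sqrt{V_{I_k}Z_{I_k}}\le\sqrt{\mathcal Q_TZ},\qquad\sum_km_k(K+Z_{I_k})\le DK+MZ .$$
Insert Lemma 2.2 into Lemma 2.3, use $\sqrt{K+Z_I}\le\sqrt K+\sqrt{Z_I}$ and $9\sqrt2\le13$, and add Proposition 2.1. The result is
$$R_T(u_{1:T})\le dG\epsilon(2-W)+F(K)+13\sqrt{d\mathcal Q_TZ}+6dGMZ.\tag{3}$$

It remains to eliminate $W$. Put $A=13D\sqrt T/\epsilon$, so that $e^\Lambda=4T^6(1+A)$ and $\Lambda\ge1$. The function $F$ is nondecreasing. Since $\mathcal V_T\le DG^2T$, its derivative on $[1,\infty)$ is at most $13dGD\sqrt T=dG\epsilon A$. As $\max\{y,0\}\le e^y$, every $x\ge0$ satisfies
$$F(x)\le F(\Lambda)+dG\epsilon A\,e^{x-\Lambda}\le F(\Lambda)+dG\epsilon\,\frac{e^x}{4T^6}.\tag{4}$$
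At $x=K$ this reads $F(K)\le F(\Lambda)+dG\epsilon(1+W)$. Substituting into (3) cancels $W$ and proves the theorem. ∎

## Appendix B. Proofs of Theorems 3.1 and 4.1

We first compare our logarithmic factor with those of [JBIC].

**Lemma B.1.** $F(\Lambda)=O\big(\sqrt{d\Psi_T\mathcal V_T}+dG(\epsilon+\Psi_T)\big)$.

*Proof.* For each $c>0$, the function $x\mapsto x\log(1+cx)$ is convex on $[0,\infty)$. Let $\phi(x)=x\log(1+xT/\epsilon)$. Jensen's inequality, applied to the $T-1$ increments and one extra zero, gives
$$P_T^\Phi\ge P_T\log(1+P_TT^2/\epsilon)\ge\phi(P_T).$$
By convexity and the bound $\phi(2x)\le4\phi(x)$,
$$\phi(D)\le2\phi(\|u_T\|)+2\phi(P_T)\le2\Psi_T .$$

Suppose that $D\ge\epsilon T^{-2/3}$. Then $y=DT/\epsilon$ satisfies $y\ge T^{1/3}\ge1$, so $\Lambda\le\log(4y^{18}(1+13y))=O(\log(1+y))$. Hence $D\Lambda=O(\phi(D))=O(\Psi_T)$, which gives the claim.

Otherwise $1\le\Lambda\le\log(56T^6)$. Using $\mathcal V_T\le DG^2T$,
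$$F(\Lambda)\le19\,dGD\sqrt T\,\Lambda\le19\,dG\epsilon\,T^{-1/6}\log(56T^6)=O(dG\epsilon).\qquad∎$$

*Proof of Theorem 3.1.* Since $M\le D$ and $\mathcal Q_T\le D\mathcal V_T$, the last two terms in Theorem 2.4 sum to at most $F(Z)$. Applying (4) at $x=Z$, we obtain on every outcome
$$R_T(u_{1:T})\le3dG\epsilon+2F(\Lambda)+\tfrac14dG\epsilon\,e^Z .$$
The last term does not involve the comparators, and its mean is at most $dG\epsilon$. Take expectations and apply Lemma B.1. ∎

*Proof of Theorem 4.1.* By Markov's inequality, $Z\le\log(e/\delta)$ with probability at least $1-\delta$. On this event, apply Theorem 2.4 and Lemma B.1. ∎

## Appendix C. Implementation

This appendix is not needed for the theorems above. Fix $j=(I,\eta)$ and a round $t$, and let $p_i^\pm=\prod_{s\in I,\,s\le t}(1\mp\eta g_{s,i})$. Each $g_s$ has at most one nonzero coordinate, so $W_t^{j,\sigma}$ factorizes over coordinates. This gives
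$$\mathbb E_\sigma W_t^{j,\sigma}=\prod_{i=1}^d\frac{p_i^++p_i^-}2,\qquad\mathbb E_\sigma\big[\sigma_iW_t^{j,\sigma}\big]=\frac{p_i^+-p_i^-}{p_i^++p_i^-}\;\mathbb E_\sigma W_t^{j,\sigma}.$$
Each pair with $t\in I$ therefore costs $O(d)$ operations in round $t$.

For a faster learner, keep in $\mathcal J$ only the dyadic intervals $\{k2^h+1,\dots,(k+1)2^h\}\subseteq[1,T]$. At most $n^2$ pairs are then active in any round. Proposition 2.1 is unchanged, and Lemma 2.2 holds for dyadic intervals with the same proof.

Every interval is a disjoint union of at most $2n$ dyadic ones, with at most two of each length. By the triangle inequality, Lemma 2.3 therefore holds with dyadic intervals and $\sum_km_k\le2nD$. Appendix A.4 uses $D$ only as an upper bound on $\sum_km_k$ and on $M$, so Theorem 2.4 holds with $2nD$ in place of $D$. This learner satisfies (1) and uses $O(dn^2)$ operations per round.
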